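# Gradient-based variable selection for the support vector hazards machine without a smooth target

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support vector hazards machine selects predictors by thresholding the empirical norms of the partial derivatives of its fitted risk score. The known consistency theorem assumes that the optimal score lies in the reproducing kernel Hilbert space and that the estimator converges to it in the norm of that space. However, an optimal score that is unique up to a constant is a step function. We prove selection consistency without either assumption. We require instead a bounded optimal score, a smooth but possibly dependent design, mild regularity of the outcome law, and a bounded number of important predictors, each of which lowers the optimal risk.

On a cube of fixed dimension, with a reflected Gaussian kernel, the gradient norms of unimportant predictors tend to zero. Those of important predictors stay away from zero, and diverge if the optimal score is unique. If the kernel is learned from low-dimensional components, selection is exact for $\log p=o(n)$ at all but a vanishing fraction of a grid of regularization parameters. This range of $p$ is optimal. An additional $L^1$ error bound gives polynomial separation and covers the ordinary Gaussian kernel. We verify the basic conditions for a class of nonparametric proportional hazards models with independent censoring, and the error bound for small effects.

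**Keywords** Counting process · Heat kernel · Hinge loss · Reproducing kernel · Selection consistency · Variable selection

## 1 Introduction

Regression for censored event times is usually based on the proportional hazards model (Cox, 1972) or the accelerated failure time model (Wei, 1992). The support vector hazards machine (SVHM) of Wang et al. (2016) needs neither model. At each event time it separates the failing subject from the others at risk, using a hinge loss and a risk score in a reproducing kernel Hilbert space (RKHS).

The partial derivatives of a kernel estimator are easy to compute, and their norms are natural measures of importance. Rosasco et al. (2013) penalized these norms. He et al. (2021) thresholded them after kernel ridge regression, and Park and Park (2021) did so for support vector machines. He et al. (2019) treated a general family of losses, including the hinge loss, assuming a target in the RKHS and an approximation rate in its norm. Xu and Yang (2026) estimate gradients under nonsmooth losses with neural networks, assuming a target with two Sobolev derivatives. The common strategy is to show that the fitted gradient converges to the gradient of the target.

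Jeong et al. (2024) brought this strategy to the SVHM. They bounded the error of the squared gradient norms by $(\log p)n^{-q/(q+1)}$, where $q/(q+1)<1/4$, and deduced selection consistency. Their conditions place the optimal score in an RKHS of differentiable functions, bound the RKHS error by a multiple of the excess risk, and postulate a rate for that risk. The difficulty is that pairwise hinge losses favor step functions, as Uematsu and Lee (2017) observed in bipartite ranking. If the optimal score is unique up to a constant and continuous on a connected support, it is constant (Lemma 1). So there may be no target gradient to estimate.

This study shows that gradient thresholding succeeds nonetheless. There are four contributions.

1. Under the earlier hypotheses, we improve the rate to $\sqrt{\log(2+s)/n}$, where $s$ is the number of active predictors (Proposition 1).
2. We remove those hypotheses, which is the main result. For smooth designs on a cube and a reflected Gaussian kernel, selection is consistent with no continuity or uniqueness of the target and no error bound. One kernel suffices in fixed dimension. A learned kernel reaches the optimal range $\log p=o(n)$ under bounded sparsity, for most regularization parameters on a grid (Propositions 2 and 3).
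3. Under an $L^1$ error bound, important and unimportant gradient norms separate at a polynomial rate, also for the ordinary Gaussian kernel (Proposition 4).
4. We verify the conditions, including the signal condition, in proportional hazards examples (Proposition 5).

To our knowledge, these are the first consistency results for kernel gradient thresholding that allow a discontinuous target. Other kernel selectors have guarantees of a different kind. Dasgupta et al. (2019) refit after deleting each predictor, and our signal measure is a risk gap like theirs. Bach (2008) recovers the support in multiple kernel learning under an irrepresentable condition. Ruan et al. (2025) recover features in a population least squares problem when the noise predictors are independent of the others. We need neither of these two design restrictions.

The proof compares the fitted score with a copy smoothed along one unimportant coordinate. Smoothing lowers the penalty in proportion to the squared gradient norm, but multiplies the *excess* risk by a factor close to one. This is in the spirit of the difference quotient method of Nirenberg (1955). We also adapt the monotonicity trick of Struwe (1988) and the transition layer bound of Modica (1987).

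Section 2 gives the method and its properties, Sect. 3 treats examples, and Sect. 4 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Support vector hazards machine

Let $X=(x_1,\dots,x_p)^T$ be the predictors, $T^*$ a continuous survival time, and $C\le\tau$ a censoring time. We observe $n$ independent copies of $(X,T,\Delta)$, where $T=\min(T^*,C)$ and $\Delta=1(T^*\le C)$. Let $y(t)=P(T\ge t)$, let $y_n$ be its empirical version, and put $\phi(v)=(2-v)_+$.

We use the risk set weight of Wang et al. (2016). If subject $i$ fails with $r$ subjects at risk, the loss at that time, with intercept $\mu$, is

$$\frac1r\sum_{l\ne i,\ T_l\ge T_i}\big[\{1-\mu-f(X_i)\}_++\{1+\mu+f(X_l)\}_+\big].$$

Since $a_++b_+\ge(a+b)_+$, the value $\mu=1-f(X_i)$ is optimal. Profiling out the intercepts therefore gives

$$\mathcal{PR}_n(f)=\frac1{n^2}\sum_{i\ne l}\frac{\Delta_i1(T_l\ge T_i)}{y_n(T_i)}\,\phi\{f(X_i)-f(X_l)\}.$$

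With tildes denoting an independent copy, the population profile risk is

$$\mathcal{PR}(f)=E\big[W\phi\{f(X)-f(\tilde X)\}\big],\qquad W=\frac{\Delta1(\tilde T\ge T)}{y(T)}.$$

The excess risk is $\mathcal E(f)=\mathcal{PR}(f)-\inf\mathcal{PR}$, with the infimum taken over all measurable functions. We write $\|\cdot\|_1$, $\|\cdot\|_P$, $\|\cdot\|_n$ and $\|\cdot\|_2$ for the $L^1(P_X)$, $L^2(P_X)$, empirical $L^2$ and Lebesgue $L^2$ norms.

### 2.2 Gradient-based variable selection

Let $X\in I^p$, where $I=\mathbb R$ or $I=[0,1]$. In these two cases define, respectively,

$$q_t(a,b)=\frac{e^{-(a-b)^2/t}}{\sqrt{\pi t}},\qquad q_t(a,b)=1+2\sum_{m\ge1}e^{-t\pi^2m^2/4}\cos(\pi ma)\cos(\pi mb).$$

The second is the first reflected at the endpoints of $[0,1]$. Both are symmetric transition densities. Let $Q_t^j$ denote integration against $q_t$ in coordinate $j$.

Fix an integer $1\le d\le p$. For each $u\subset\{1,\dots,p\}$ of size $d$, let $(\mathcal H_u,\|\cdot\|_u)$ be the RKHS of $k_u(x,x')=\prod_{l\in u}q_\sigma(x_l,x_l')$. For a family of functions $f_u\in\mathcal H_u$, write $f=\sum_uf_u$ and $N(f)=\sum_u\|f_u\|_u$. The estimator and the selected set are

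$$\hat f_\lambda\in\arg\min\Big\{\mathcal{PR}_n(f)+\frac\lambda2N(f)^2\Big\},\qquad \widehat{\mathcal M}_\lambda(\rho)=\{j:\|\partial_j\hat f_\lambda\|_n^2>\rho\}.\tag{1}$$

When $d=p$ there is one kernel, and (1) is exactly the procedure of Jeong et al. (2024) with that kernel. When $d<p$, it is the same procedure with the kernel optimized over convex combinations of the $k_u$ (Bach et al., 2004).

Let $\mathcal M$ be a set of important predictors, meaning that $(T,\Delta)$ is independent of $X$ given $X_{\mathcal M}$. We measure signal without derivatives, by

$$\theta_j=\inf\{\mathcal E(f): f\text{ is bounded and free of }x_j\},\qquad \iota_j(f)=\|f-E(f\mid X_{-j})\|_1 .$$

Thus $\theta_j$ is the price in risk of discarding predictor $j$, and $\iota_j(f)$ is the influence of that predictor on $f$.

### 2.3 Properties of gradient-based kernel selection

We first sharpen the earlier result in its own setting.

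**Proposition 1** *Let $\hat f$ be the SVHM estimator for one continuously differentiable kernel $k$, with $\|k(x,\cdot)\|\le b$ and $\|\partial_jk(x,\cdot)\|\le b$ for all $x$ and $j$. Let $f_k$ minimize $\mathcal{PR}$ over the RKHS, and suppose that $\|f_k\|\le B$ and $y(\tau)\ge1/B$. Suppose that, with probability tending to one,*

$$\|\hat f-f_k\|\le c_1\{\mathcal{PR}(\hat f)-\mathcal{PR}(f_k)\}.\tag{2}$$

*Here $b,B,c_1$ are fixed and $1/n\le\lambda\le1/(4c_1B)$. Put $\mathcal M_k=\{j:\|\partial_jf_k\|_P>0\}$ and $s=|\mathcal M_k|$. Then, for arbitrary $p$, we have $P(\|\hat f-f_k\|\le2^{-n})\to1$ and*

$$\max_j\big|\|\partial_j\hat f\|_n^2-\|\partial_jf_k\|_P^2\big|=O_P\Big(\sqrt{\log(2+s)/n}\Big).$$

*If $n\min_{j\in\mathcal M_k}\|\partial_jf_k\|_P^2/\log(2+s)\to\infty$, then $P\{\widehat{\mathcal M}_\lambda(1/n)=\mathcal M_k\}\to1$.*

Inequality (2) is the first half of condition (A3) of Jeong et al. (2024). Proposition 1 improves their rate and signal requirement. It also shows how restrictive (2) is, since it forces an exponentially small estimation error.

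From now on we do not use (2). Fix $B\ge2$ and $\alpha,\beta\in(0,1]$, and consider the following conditions.

**(C1)** We have $y(\tau)\ge1/B$ and $|\mathcal M|\le d$. There is a measurable $f^*$ with $|f^*|\le B$ and $\mathcal E(f^*)=0$.

**(C2)** The vector $X$ has a density $\nu$ whose $d$-dimensional marginals are at most $B$, and $P(|x_l|>r)\le Be^{-r/B}$ for all $l$ and $r>0$. For $j\in\mathcal M$ and bounded Lipschitz $F$, we have $\iota_j(F)\le B\|\partial_jF\|_1$.

**(C3)** Let $j\notin\mathcal M$ and $0<t\le1$. If $I=[0,1]$, then $Q_t^j\nu\le e^{Lt}\nu$ for a fixed $L\in[0,B]$. If $I=\mathbb R$, then $\int(Q_t^j\nu-e^{Lt}\nu)_+\le Be^{-L/B}$ for every $L\ge0$.

**(C4)** Let $X'$ be obtained by moving each coordinate of $X$ independently according to $q_t$, where $0<t\le1$. The laws of $(X'_{\mathcal M},T,\Delta)$ and $(X_{\mathcal M},T,\Delta)$ are within total variation distance $Bt^\beta$.

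**(C5)** For all bounded $f$, we have $\inf_{c\in\mathbb R}\|f-f^*-c\|_1\le B\{\mathcal E(f)^\alpha+\mathcal E(f)\}$.

Condition (C1) allows $f^*$ to be discontinuous and nonunique. By Jensen's inequality $E(f^*\mid X_{\mathcal M})$ is also optimal, so we take $f^*$ to depend only on $x_{\mathcal M}$. Conditions (C2) and (C3) concern only the design. Condition (C4) is an integrated Hölder condition on the law of the data. Condition (C5) is an $L^1$ analogue of (2) that step functions can satisfy, and Propositions 2 and 3 do not use it.

**Remark 1** Two families of dependent designs satisfy (C2) and (C3) with constants free of $p$.

(a) Let $\nu$ be positive and twice continuously differentiable on $[0,1]^p$, with $|\partial_j\log\nu|\le D$ and $|\partial_j^2\log\nu|\le D$ for all $j$. Apply to each coordinate the distribution function on $[0,1]$ whose density is proportional to $e^{-D(x-1/2)^2}$. This map can be absorbed into the kernel, and it changes gradient norms only by bounded factors.

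The transformed density, again denoted $\nu$, obeys the same bounds with a constant $D'$ depending only on $D$. Its $d$-dimensional marginals are at most $e^{dD'}$, and its one-dimensional conditional densities are at least $e^{-D'}$. This gives (C2). Its outward derivatives on the faces are nonnegative, so its even periodic extension satisfies $\partial_j^2\nu\le4L\nu$ as a distribution, with $4L=D'+D'^2$. Hence $\partial_tQ_t^j\nu=\frac14Q_t^j\partial_j^2\nu\le LQ_t^j\nu$, which gives (C3).

(b) Let $X$ be Gaussian with bounded means and covariance eigenvalues in $[1/D,D]$. Condition (C2) follows from the Gaussian $L^1$ Poincaré inequality. Let $v$ be the conditional variance of $x_j$, and let $a$ be its deviation from the conditional mean. Then $Q_t^j\nu/\nu\le\exp\{a^2t/(4v^2)\}$, and a normal tail bound for $\{a^2>4v^2L\}$ gives (C3).

In the remaining results the scale parameter satisfies

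$$\zeta_n^{1/(d+2)}\le\sigma\le1/3,\qquad\zeta_n=\sqrt{\log(np)/n},\tag{3}$$

and $\kappa$ depends only on $(d,B,\alpha,\beta)$. Let $\Lambda$ be the set of numbers $2^m\sigma^\beta$, $m=0,1,\dots$, that do not exceed $\sigma^{\beta/2}$. Its size is of order $\log(1/\sigma)$.

**Proposition 2** *Let $I=[0,1]$, and assume (C1)–(C4) and (3). With probability at least $1-1/n$,*

$$\sum_{\lambda\in\Lambda}\ \max_{j\notin\mathcal M}\|\partial_j\hat f_\lambda\|_n^2\le\kappa(L+\sqrt\sigma),\tag{4}$$

$$\|\partial_j\hat f_\lambda\|_n^2\ge\theta_j^2/\kappa-\sigma^\beta\qquad(j\in\mathcal M,\ \lambda\in\Lambda).\tag{5}$$

*On this event, if $\min_{j\in\mathcal M}\theta_j^2>\kappa(\rho+\sigma^\beta)$, then $\widehat{\mathcal M}_\lambda(\rho)\supset\mathcal M$ for every $\lambda\in\Lambda$. Equality fails for at most $\kappa(L+\sqrt\sigma)/\rho$ values of $\lambda$.*

*In particular, let $\log p=o(n)$, $\sigma\to0$ and $\rho=|\Lambda|^{-1/2}$, and suppose that $\min_{j\in\mathcal M}\theta_j^2/\rho\to\infty$. Then the fraction of $\lambda\in\Lambda$ giving exact selection tends to one in probability, and*

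$$P\Big\{\bigcap_{\lambda\in\Lambda}\widehat{\mathcal M}_\lambda(\rho)=\mathcal M\Big\}\longrightarrow1 .$$

Inequality (4) bounds the largest spurious squared gradient norm, summed over the whole grid, by a constant free of $n$ and $p$. If the unimportant predictors are independent uniform variables, then $L=0$. In that case a threshold of order $\sqrt\sigma$ excludes them at every grid value.

**Proposition 3** *Let $I=[0,1]$ and $d=p$. Fix a law satisfying (C1)–(C4), with $\theta_j>0$ for all $j\in\mathcal M$. Assume (3), $\lambda\to0$ and $\sigma^\beta/\lambda\to0$. Then*

$$\max_{j\notin\mathcal M}\|\partial_j\hat f_\lambda\|_n^2\xrightarrow{P}0,$$

*and $P\{\widehat{\mathcal M}_\lambda(\rho)=\mathcal M\}\to1$ for every sufficiently small fixed $\rho>0$. If the optimal score is unique up to an additive constant, then also*

$$\min_{j\in\mathcal M}\|\partial_j\hat f_\lambda\|_n^2\xrightarrow{P}\infty,$$

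*and every fixed $\rho>0$ gives consistent selection.*

Proposition 3 concerns a single fit with a single kernel. The jumps of the target, which invalidate the earlier argument, make selection easier.

**Proposition 4** *Assume (C1)–(C5) and (3). Put $\ell=1$ if $I=[0,1]$, and $\ell=\log(1/\sigma)$ if $I=\mathbb R$. With probability at least $1-1/n$, for every $\lambda\in[\sigma^\beta,\sigma^{\beta/2}]$,*

$$\max_{j\notin\mathcal M}\|\partial_j\hat f_\lambda\|_n^2\le\kappa\ell^{d+1},\qquad \|\partial_j\hat f_\lambda\|_n^2\ge\frac{\iota_j(f^*)^2}{\kappa(\lambda\ell^d)^\alpha}-1\quad(j\in\mathcal M).$$

*In particular, let $\log p=o(n)$, $\sigma\to0$, $\lambda=\sigma^\beta$ and $\rho=\log^{d+2}(1/\sigma)$. If $\min_{j\in\mathcal M}\iota_j(f^*)^2\ge\sigma^\eta$ for a fixed $\eta<\alpha\beta$, then $P\{\widehat{\mathcal M}_\lambda(\rho)=\mathcal M\}\to1$.*

For $I=\mathbb R$ and $d=p$, this result covers the SVHM with the usual Gaussian kernel. With the smallest $\sigma$ in (3), the signal may decay as a power of $\log(np)/n$.

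### 2.4 Tuning parameters

One may take $\sigma=\zeta_n^{1/(d+2)}$ in Propositions 2–4. Only an upper bound $d$ on the sparsity and a lower bound on $\beta$ are needed to fit (1). In Proposition 3, the choice $\lambda=1/\log(1/\sigma)$ works for every $\beta$. Whenever some threshold selects $\mathcal M$ exactly, the important predictors occupy the first $|\mathcal M|$ ranks. The results therefore also justify the ranking rule used in practice by Jeong et al. (2024).

## 3 Proportional hazards examples

Suppose that $T^*$ has conditional cumulative hazard $H_0(t)e^{g(X_{\mathcal M})}$, where $H_0$ is continuous, $0<H_0(\tau)<\infty$, and $g$ is bounded and Lipschitz. Let $1\le|\mathcal M|\le d$. Let $C$ be independent of $(X,T^*)$, with $P(C=\tau)>0$. Take the design from Remark 1, after the transformation in case (a). The law of $(X_{\mathcal M},T,\Delta)$ is held fixed as $p$ varies.

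**Proposition 5** *Suppose that, for each $j\in\mathcal M$, the function $g$ is nonconstant on every line in direction $j$ through the interior of $I^{\mathcal M}$.*

*(i) Conditions (C1)–(C4) hold with $\beta=1/2$ and constants free of $p$.*

*(ii) Every $j\in\mathcal M$ has $\iota_j(f^*)>0$. On the cube, $\theta_j$ is bounded below by a positive constant free of $p$.*

*(iii) Suppose also that $g(X_{\mathcal M})$ has a bounded density. For every sufficiently small fixed $b\ne0$, the model with log hazard ratio $bg$ satisfies (C5) with $\alpha=1/2$, and its optimal score takes two values.*

On the cube, Propositions 2 and 3 thus recover exactly the variables of $g$, with no assumption on the optimal score. The hypothesis on $g$ holds for all additive functions with nonconstant components. It also holds for the interactions $x_1x_2x_3+x_4^2+5x_5$ and $x_1x_2+5\cos x_3+x_4^2+3x_5$ used by Jeong et al. (2024).

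**Remark 2** The range $\log p=o(n)$ cannot be enlarged. Let $X$ be uniform, let $C=\tau=1$, and let the hazard be $e^{bx_J}$ for an unknown index $J$, with $0<b\le1$. These laws satisfy Proposition 5. The Kullback–Leibler divergence between any two of them is $O(b^2)$ per observation. By Fano's inequality, every selector has maximal error probability at least $1-\{O(nb^2)+\log2\}/\log p$. If $\limsup(\log p)/n>0$, a small fixed $b$ rules out uniform consistency.

## 4 Discussion

Gradient thresholding for the SVHM does not need the gradient to converge. It suffices that smoothing along an unimportant coordinate costs little excess risk.

The results have several limitations.

- The sparsity bound $d$ is fixed, and the high-dimensional estimator uses $\binom pd$ kernels.
- We do not claim optimal signal rates. When $L>0$ is fixed and (C5) is not assumed, Proposition 2 allows only logarithmically decreasing signals.
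- The set $\mathcal M$ is defined through the observed outcome, so it can contain predictors that affect only censoring. Propositions 2 and 3 do not guarantee selection of a member with $\theta_j=0$.
- We have not analyzed the inverse probability of censoring weight.

## Appendix: Proofs

The symbol $\lesssim$ hides constants depending only on $(d,B,\alpha,\beta)$. Write $Q^j=Q^j_{\sigma/2}$ and $Q^u=\prod_{j\in u}Q^j$, and let $\ell$ be as in Proposition 4. Put $A(x,\tilde x)=E(W\mid X=x,\tilde X=\tilde x)$. This function lies in $[0,B]$ and depends only on $(x_{\mathcal M},\tilde x_{\mathcal M})$. The risk is convex, is invariant under adding constants, and satisfies $|\mathcal{PR}(f)-\mathcal{PR}(f')|\le2B\|f-f'\|_1$. Hence, for bounded $f$,

$$\theta_j\le\mathcal E(f)+2B\iota_j(f).\tag{6}$$

### A.1 Lemmas

**Lemma 1** *(a) For bounded $f$, put $f^{t}=2\lfloor(f+t)/2\rfloor$. Then $\mathcal{PR}(f)=\frac12\int_0^2\mathcal{PR}(f^t)\,dt$. Consequently, a bounded minimizer that is unique up to a constant takes its values in $c+2\mathbb Z$ for some $c$.*

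*(b) Assume (C2) and let $j\in\mathcal M$. Let $f_0$ be bounded with values in $c+2\mathbb Z$, let $f$ be bounded and Lipschitz, and put $\epsilon=\|f-f_0\|_1$. Then*

$$\iota_j(f_0)\le4\epsilon+B\sqrt{8\epsilon}\,\|\partial_jf\|_P .$$

*Proof* (a) For $t$ uniform on $[0,2]$, the difference $f^t(x)-f^t(\tilde x)$ has mean $f(x)-f(\tilde x)$. It is supported on two consecutive even integers, between which $\phi$ is affine. This proves the identity. Almost every rounding of a minimizer is therefore a minimizer, which gives the second claim.

(b) Take $c=0$. Let $\Phi$ equal $2m$ on $[2m-\frac12,2m+\frac12]$ for each integer $m$, and interpolate linearly. Put $F=\Phi(f)$. Since $\Phi$ is 2-Lipschitz and fixes $f_0$, we have $\|F-f_0\|_1\le2\epsilon$. Hence $\iota_j(f_0)\le4\epsilon+B\|\partial_jF\|_1$. Moreover,

$$|\partial_jF|\le2|\partial_jf|\,1(|f-f_0|\ge1/2),$$

and the last event has probability at most $2\epsilon$. Apply the Cauchy–Schwarz inequality. ∎

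For a density $\nu_1$, define

$$\mathcal E_{\nu_1}(f)=\iint A(x,\tilde x)\,\phi\{f(x)-f(\tilde x)\}\,\nu_1(x)\nu_1(\tilde x)\,dx\,d\tilde x-\inf\mathcal{PR}.$$

**Lemma 2** *If $\nu_1\le\gamma\nu$ and the two densities have the same $x_{\mathcal M}$-marginal, then $\mathcal E_{\nu_1}(f)\le\gamma^2\mathcal E(f)$ for all bounded $f$.*

*Proof* The case $\gamma=1$ is trivial. Otherwise write $\nu=\gamma^{-1}\nu_1+(1-\gamma^{-1})\nu_2$, where $\nu_2$ is a density with the same $x_{\mathcal M}$-marginal. Define $e_{ab}$ like $\mathcal E_{\nu_1}(f)$, but with the product $\nu_a(x)\nu_b(\tilde x)$. Let $f_a$ be the conditional mean of $f$ given $x_{\mathcal M}$ under $\nu_a$. Jensen's inequality and then convexity of $\phi$ give

$$\begin{aligned}e_{ab}+e_{ba}&\ge E\big[A(X,\tilde X)\big(\phi\{f_a(X)-f_b(\tilde X)\}+\phi\{f_b(X)-f_a(\tilde X)\}\big)\big]-2\inf\mathcal{PR}\\&\ge2\,\mathcal E\{(f_a+f_b)/2\}\ge0 .\end{aligned}$$

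Expanding $\nu(x)\nu(\tilde x)$ now yields $\mathcal E(f)\ge\gamma^{-2}e_{11}$. ∎

**Lemma 3** *Assume (C2).*

*(a) For every family $(f_u)$ and every $j$,*

$$N(f)^2-N(Q^jf)^2\ge\frac{\sigma}{4B}\|\partial_jf\|_P^2 .$$

*(b) Let $j\notin\mathcal M$, $\gamma\ge1$ and $\delta=\int(Q^j\nu-\gamma\nu)_+$. For bounded $f$,*

$$\mathcal E(Q^jf)\le\gamma^2\mathcal E(f)+8B(1+\|f\|_\infty)\delta .$$

*Proof* (a) Let $\mathcal F$ be the unitary Fourier transform. On the cube, let it be the orthonormal cosine expansion, with integrals read as sums over $\omega\in(\pi\mathbb N_0)^u$. Then

$$\|f_u\|_u^2=\int e^{\sigma|\omega|^2/4}|\mathcal Ff_u(\omega)|^2\,d\omega.\tag{7}$$

The operator $Q^j$ fixes $f_u$ if $j\notin u$, and has multiplier $e^{-\sigma\omega_j^2/8}$ if $j\in u$. Since $e^a-1\ge a$,

$$\|f_u\|_u^2-\|Q^jf_u\|_u^2\ge(\sigma/4)\|\partial_jf_u\|_2^2 .$$

By the Cauchy–Schwarz inequality,

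$$\{N(f)-N(Q^jf)\}\{N(f)+N(Q^jf)\}\ge\frac\sigma4\Big(\sum_u\|\partial_jf_u\|_2\Big)^2 .$$

The bound on the marginals gives $\|\partial_jf\|_P\le\sqrt B\sum_u\|\partial_jf_u\|_2$, which proves (a).

(b) The function $A$ is free of $x_j$ and $\tilde x_j$, and $q_{\sigma/2}$ is symmetric. Jensen's inequality therefore gives $\mathcal E(Q^jf)\le\mathcal E_{Q^j\nu}(f)$. Define

$$\nu_1=\min(Q^j\nu,\gamma\nu)+c(x_{-j})(\gamma\nu-Q^j\nu)_+,$$

choosing $c(x_{-j})\in[0,1]$ so that $\nu_1$ and $\nu$ have the same $x_{-j}$-marginal. This is possible because $\int Q^j\nu\,dx_j=\int\nu\,dx_j$ and $\gamma\ge1$. Then $\nu_1\le\gamma\nu$ and $\int|\nu_1-Q^j\nu|=2\delta$. Replacing $Q^j\nu$ by $\nu_1$ changes the double integral by at most $4\delta B(2+2\|f\|_\infty)$. Apply Lemma 2. ∎

The next lemma approximates by convolution, as in Steinwart and Scovel (2007).

**Lemma 4** *Assume (C1), (C2) and (C4). Let $f_0$ be a minimizer that depends only on $x_{\mathcal M}$, with $|f_0|\le2B$. There is $f^\circ$ with $N(f^\circ)\lesssim\ell^{d/2}$ and $\mathcal E(f^\circ)\lesssim\sigma^\beta$. On the cube, $N(f^\circ)=\|f_0\|_2$.*

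*Proof* Choose $u\supset\mathcal M$ of size $d$, and let $X'$ be as in (C4) with $t=\sigma/2$. By Jensen's inequality,

$$\mathcal{PR}(Q^uf_0)\le E\big[W\phi\{f_0(X')-f_0(\tilde X')\}\big].$$

The integrand is bounded, so (C4) gives $\mathcal E(Q^uf_0)\lesssim\sigma^\beta$. By (7), $\|Q^uh\|_u=\|h\|_2$ for $h\in L^2(I^u)$. On the cube, take $f^\circ=Q^uf_0$.

On $\mathbb R$, take $f^\circ=Q^u(f_01_{[-r,r]^u})$, where $r$ is a large constant multiple of $\ell$. Then $N(f^\circ)\le2B(2r)^{d/2}$, and the tail condition gives $\|f^\circ-Q^uf_0\|_1\le2BP(X_u'\notin[-r,r]^u)\lesssim\sigma$. ∎

The last lemma combines standard arguments for ranking (Clémençon et al., 2008) and for learned kernels (Cortes et al., 2010). Put $Z_n=\mathcal{PR}_n-\mathcal{PR}$.

**Lemma 5** *Suppose that $y(\tau)\ge1/B$ and that there are $M$ kernels, with $k_u(x,x)\le b^2$. Let $r>0$ and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$, for an absolute constant $c_0$.*

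*(a) For a fixed bounded $f_0$,*

$$\sup_{N(h)\le r}|Z_n(f_0+h)-Z_n(f_0)|\le c_0Bbr\sqrt{\log(4M/\delta)/n}.$$

*(b) If each kernel involves $d$ coordinates and $\|\partial_jk_u(x,\cdot)\|_u\le b_1$, then*

$$\sup_{N(f)\le r}\max_j\big|\|\partial_jf\|_n^2-\|\partial_jf\|_P^2\big|\le c_0b_1^2r^2\sqrt{\log(4dM^2/\delta)/n}.$$

*Proof* (a) The increment of $\phi$ is at most $2br$ in absolute value. Replacing $y_n$ by $y$ thus costs at most $2Bbr\|y_n-y\|_\infty$, which the Dvoretzky–Kiefer–Wolfowitz inequality controls. Replacing $n^2$ by $n(n-1)$ costs at most $2Bbr/n$.

What remains is a centered U-process. Write it as an average over permutations of means of $m=\lfloor n/2\rfloor$ independent pairs. Symmetrization and contraction bound its expected supremum by

$$4Br\,E\max_u\Big\|\frac1m\sum_{i\le m}\xi_i\{k_u(X_i,\cdot)-k_u(X_{m+i},\cdot)\}\Big\|_u,$$

where the $\xi_i$ are independent signs. Each norm has mean at most $2b/\sqrt m$ and bounded differences $4b/m$. The expected maximum is therefore $O(b\sqrt{\log(2M)/n})$. Changing one observation changes the supremum by at most $8Bbr/n$, so McDiarmid's inequality proves (a).

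(b) By the derivative reproducing property, the left side is at most

$$r^2\max_{u,v,\,j\in u\cap v}\big\|(P_n-P)\{\partial_jk_u(X,\cdot)\otimes\partial_jk_v(X,\cdot)\}\big\|_{\mathcal H_u\otimes\mathcal H_v}.$$

There are at most $dM^2$ norms. Each has mean at most $b_1^2/\sqrt n$ and bounded differences $2b_1^2/n$. Use McDiarmid's inequality and a union bound. ∎

### A.2 Proof of Proposition 1

Put $e=\|\hat f-f_k\|$. Since $\mathcal{PR}_n(0)\le2$, we have $e\le B+2\sqrt n\le2^n$ for large $n$. Apply Lemma 5(a) with $f_0=f_k$ at the radii $r=2^m$, $|m|\le n$. Outside an event of exponentially small probability, every one of these suprema is at most $r/(8c_1)$.

Suppose that $e>2^{-n}$, and choose one of these radii with $e\le r<2e$. Optimality gives

$$\mathcal{PR}_n(\hat f)-\mathcal{PR}_n(f_k)\le\tfrac\lambda2(\|f_k\|^2-\|\hat f\|^2)\le\lambda Be .$$

Then (2) gives $e\le c_1\{\lambda Be+e/(4c_1)\}\le e/2$, a contradiction.

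Hence, with probability tending to one, $|\partial_j\hat f-\partial_jf_k|\le b2^{-n}$ everywhere and for all $j$. For $j\notin\mathcal M_k$ we have $\|\partial_jf_k\|_n=0$ almost surely. Hoeffding's inequality over the other $s$ indices gives the stated rate. Finally, Chernoff's inequality gives

$$P\big(\|\partial_jf_k\|_n^2<\tfrac12\|\partial_jf_k\|_P^2\big)\le\exp\{-n\|\partial_jf_k\|_P^2/(8b^2B^2)\},$$

and a union bound over $\mathcal M_k$ proves selection consistency. ∎

### A.3 Proofs of Propositions 2–4

**Common bounds.** Our kernels satisfy $b^2\lesssim\sigma^{-d/2}$, $b_1^2\lesssim\sigma^{-d/2-1}$ and $M\le p^d$. Let $R=\kappa_0\ell^{d/2}$, where $\kappa_0\ge B$ is chosen below. Since $\zeta_n\le\sigma^{d+2}$, Lemma 5 gives an event of probability at least $1-1/n$ on which

$$|Z_n(f)-Z_n(f')|\le\varepsilon:=\kappa_1R\sigma^{11/4},\qquad\big|\|\partial_jf\|_n^2-\|\partial_jf\|_P^2\big|\le\kappa_1R^2\sigma^{3/2}\tag{8}$$

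for all $j$ and whenever $N(f),N(f')\le2R$. The constant $\kappa_1$ does not depend on $\kappa_0$. We work on this event.

Take $f^\circ$ from Lemma 4 with $f_0=f^*$. Choose $\kappa_0$ so large that $N(f^\circ)\le R$ and $\mathcal E(f^\circ)+\varepsilon\le R^2\sigma^\beta$. We claim that, for every $\lambda\ge\sigma^\beta$,

$$N(\hat f_\lambda)\le2R,\qquad\mathcal E(\hat f_\lambda)\le\tfrac32\lambda R^2.\tag{9}$$

Indeed, suppose that $N(f)\le2R$ and that the objective in (1) is no larger at $f$ than at $f^\circ$. Then (8) gives $\mathcal E(f)+\frac\lambda2N(f)^2\le\frac32\lambda R^2$, which excludes $N(f)=2R$. If $N(\hat f_\lambda)>2R$, convexity would produce such an $f$ with $N(f)=2R$ on the segment from $f^\circ$ to $\hat f_\lambda$. This proves the first part of (9), and taking $f=\hat f_\lambda$ proves the second.

Now let $j\notin\mathcal M$ and put $\gamma=e^{L\sigma/2}$. On the cube, $L$ is the constant in (C3), and $\delta=0$ in Lemma 3(b). On $\mathbb R$, take $L=(d+2)B\ell$, so that $\delta\le B\sigma^{d+2}$. In both cases $\gamma^2-1\lesssim L\sigma$ and $(1+\|\hat f_\lambda\|_\infty)\delta\lesssim\varepsilon$.

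Compare $\hat f_\lambda$ with $Q^j\hat f_\lambda$ in (1). Both have norm at most $2R$, so Lemma 3 and (8) give

$$\frac{\lambda\sigma}{8B}\|\partial_j\hat f_\lambda\|_P^2\le\mathcal{PR}_n(Q^j\hat f_\lambda)-\mathcal{PR}_n(\hat f_\lambda)\lesssim L\sigma\,\mathcal E(\hat f_\lambda)+\varepsilon .$$

Since $\lambda\ge\sigma$, another use of (8) yields

$$\max_{j\notin\mathcal M}\|\partial_j\hat f_\lambda\|_n^2\lesssim L\,\frac{\mathcal E(\hat f_\lambda)}{\lambda}+R^2\sigma^{3/4}.\tag{10}$$

On the cube $R$ is a constant. There, (6), (C2), (8) and (9) give

$$\theta_j^2\lesssim\|\partial_j\hat f_\lambda\|_n^2+\lambda^2+\sigma^{3/2}\qquad(j\in\mathcal M).\tag{11}$$

**Proof of Proposition 2.** Inequality (5) follows from (11), since $\lambda^2\le\sigma^\beta$ on $\Lambda$. For (4), define

$$V(\lambda)=\inf_{N(f)\le2R}\Big\{\mathcal E(f)+\frac\lambda2N(f)^2\Big\}\ge0 .$$

By (8) and (9), $\hat f_\lambda$ attains this infimum to within $\varepsilon$. Using it as a candidate at $2\lambda$ gives $V(2\lambda)\le2V(\lambda)+2\varepsilon-\mathcal E(\hat f_\lambda)$. Equivalently,

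$$\frac{\mathcal E(\hat f_\lambda)}\lambda\le2\Big\{\frac{V(\lambda)}\lambda-\frac{V(2\lambda)}{2\lambda}\Big\}+\frac{2\varepsilon}\lambda .$$

The first term on the right telescopes over $\Lambda$. Using $f^\circ$ to bound $V(\sigma^\beta)$, we obtain

$$\sum_{\lambda\in\Lambda}\frac{\mathcal E(\hat f_\lambda)}\lambda\le\frac{2V(\sigma^\beta)+4\varepsilon}{\sigma^\beta}\le5R^2 .$$

Summing (10) and using $|\Lambda|\sigma^{3/4}\lesssim\sqrt\sigma$ proves (4).

Under the signal condition, (5) shows that no important predictor is missed. Each $\lambda$ with a false selection contributes more than $\rho$ to (4), which bounds the number of such values. For $\rho=|\Lambda|^{-1/2}$ this number is $O(|\Lambda|^{1/2})=o(|\Lambda|)$, and $\sigma^\beta=o(\rho)$. The last assertions follow. ∎

**Proof of Proposition 3.** Since $d=p$, we have $\nu\le B$. Hence $\mathcal{PR}$ is convex and continuous on Lebesgue $L^2$, and it has a unique minimizer $f^\dagger$ of smallest $L^2$ norm. We first check that Lemma 4 applies to $f^\dagger$.

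Convexity of $\phi$ implies

$$\mathcal{PR}(f\vee f')+\mathcal{PR}(f\wedge f')\le\mathcal{PR}(f)+\mathcal{PR}(f').$$

Thus $(f^*-B)\vee\{f^\dagger\wedge(f^*+B)\}$ is a minimizer. Its absolute value is at most $|f^\dagger|$, so it equals $f^\dagger$, and $|f^\dagger|\le2B$. For $j\notin\mathcal M$, Lemma 3(b) shows that $Q^jf^\dagger$ is a minimizer, and its $L^2$ norm is no larger. So $Q^jf^\dagger=f^\dagger$, and the cosine expansion shows that $f^\dagger$ is free of $x_j$.

By (7), $N(f)\ge\|f\|_2$. Comparing $\hat f_\lambda$ with the approximation to $f^\dagger$ from Lemma 4 gives

$$\frac{\mathcal E(\hat f_\lambda)}\lambda+\frac12\|\hat f_\lambda\|_2^2\le\frac12\|f^\dagger\|_2^2+O(\sigma^\beta/\lambda).\tag{12}$$

Consider any sequence of samples satisfying (8). The functions $\hat f_\lambda$ are bounded in $L^2$, and their excess risks tend to zero. By weak lower semicontinuity, every weak limit point is a minimizer of norm at most $\|f^\dagger\|_2$, and hence equals $f^\dagger$. Therefore $\liminf\|\hat f_\lambda\|_2\ge\|f^\dagger\|_2$, and (12) implies

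$$\mathcal E(\hat f_\lambda)/\lambda\to0,\qquad\|\hat f_\lambda-f^\dagger\|_2\to0 .$$

The first two assertions now follow from (10) and (11). Under uniqueness, $f^\dagger$ takes its values in $c+2\mathbb Z$ by Lemma 1(a). For $j\in\mathcal M$, (6) gives $\iota_j(f^\dagger)\ge\theta_j/(2B)>0$. Lemma 1(b) with $\epsilon\to0$, together with (8), proves divergence. ∎

**Proof of Proposition 4.** The upper bound follows from (9) and (10), since $L\lesssim\ell$ and $R^2\lesssim\ell^d$.

By (C5), the bounded minimizer is unique up to a constant, so Lemma 1(a) applies. By (9) and (C5), some translate of $f^*$ lies within $L^1(P_X)$ distance $\epsilon\lesssim(\lambda\ell^d)^\alpha\lesssim1$ of $\hat f_\lambda$. Lemma 1(b) and (8) then give

$$\iota_j(f^*)^2\lesssim(\lambda\ell^d)^\alpha\big(1+\|\partial_j\hat f_\lambda\|_n^2\big),$$

which is the lower bound. With the stated tuning, $\rho$ eventually lies strictly between the two bounds. ∎

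### A.4 Proof of Proposition 5

Write $z=e^{g(x)}$, $\tilde z=e^{g(\tilde x)}$ and $G(t)=P(C\ge t)$. Then

$$A(x,\tilde x)=z\,a(z+\tilde z),\qquad a(v)=\int_0^\tau e^{-vH_0(t)}\frac{G(t)^2}{y(t)}\,dH_0(t).\tag{13}$$

The function $a$ is entire, and $0<A_0\le A\le A_1$ for constants free of $p$.

**(i)** Remark 1 gives (C2) and (C3). The density of $(X_{\mathcal M},T,\Delta)$ is $\nu_{\mathcal M}(x)z^\Delta e^{-zH_0(T)}$ with respect to the product of Lebesgue measure and a fixed finite measure. The factor $z^\Delta e^{-zH_0(T)}$ is bounded and uniformly Lipschitz in $x$. The marginal $\nu_{\mathcal M}$ is either Lipschitz on the cube or Gaussian. A step of $q_t$ has mean length $O(\sqrt t)$, so (C4) holds with $\beta=1/2$.

It remains to find a bounded minimizer. Since $\mathcal{PR}(0)\le2$, consider any $f$ with $\mathcal{PR}(f)\le3$. From $\phi(v)+\phi(-v)\ge|v|$ we see that $f$ is integrable and, after centering, $\|f\|_1\le6/A_0$.

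Let $e=(f-r)_+$. Replacing $f$ by $f\wedge r$ increases $\phi\{f(x)-f(\tilde x)\}$ by at most

$$e(x)1\{f(\tilde x)>r-2\}-e(\tilde x)1\{f(x)\le r\}.$$

The risk thus increases by at most $\|e\|_1\{A_1P(f>r-2)-A_0P(f\le r)\}$. By Markov's inequality, this is nonpositive for some $r$ depending only on $A_0$ and $A_1$. Truncation from below is symmetric. We may therefore minimize over $\{|f|\le r\}$, which is weakly compact in $L^2(P_X)$. Weak lower semicontinuity gives (C1).

**(ii)** Let $\theta_j^0$ be the infimum of $\mathcal E$ over bounded functions of $x_{\mathcal M\setminus\{j\}}$, and suppose that $\theta_j^0=0$. The truncation and compactness argument gives a bounded global minimizer $f$ of this form. By Lemma 1(a), we may assume that its values lie in $2\mathbb Z$. Define the function, convex in $v$,

$$\Psi(x,v)=E\big[A(x,\tilde X)\phi\{v-f(\tilde X)\}+A(\tilde X,x)\phi\{f(\tilde X)-v\}\big].$$

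Changing $f$ to $v$ on a set $U$ changes the risk by

$$\int_U\{\Psi(x,v)-\Psi(x,f(x))\}\,dP_X+O\{P_X(U)^2\}.$$

Since $P_X$ has no atoms, $f(x)$ minimizes $\Psi(x,\cdot)$ over $2\mathbb Z$ for almost every $x$.

Let $v_0$ be the smallest value that $f$ takes with positive probability, and put

$$F(x)=\tfrac12\{\Psi(x,v_0+2)-\Psi(x,v_0)\}=E\big[A(\tilde X,x)1\{f(\tilde X)\le v_0+2\}-A(x,\tilde X)\big].$$

Then $F\ge0$ almost everywhere on $\{f=v_0\}$, and $F\le0$ almost everywhere on $\{f>v_0\}$. By (13), $F=\chi(e^g)$ for an entire function $\chi$ with $\chi(0)>0$. So $F$ is continuous, and $g$ takes only finitely many values on $\{F=0\}$.

We show that $F$ vanishes on a whole interior line in direction $j$. If $f$ is constant, then $F\ge0$ and $EF=0$, so $F\equiv0$. Otherwise, regard $\{f=v_0\}$ and $\{f>v_0\}$ as subsets of the interior of $I^{\mathcal M\setminus\{j\}}$. Their essential supports are nonempty, relatively closed, and cover this connected set, so they share a point. By continuity, $F$ vanishes on the line in direction $j$ through that point.

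On this line $g$ is continuous and takes finitely many values, so it is constant. This contradicts the hypothesis, and hence $\theta_j^0>0$. In particular $f^*$ depends on $x_j$, and positivity of $\nu$ gives $\iota_j(f^*)>0$.

On the cube, the product of marginals $\nu_1=\nu_{\mathcal M}\otimes\nu_{\mathcal M^c}$ satisfies $\nu_1\le e^{2dD'}\nu$. For bounded $f$ free of $x_j$, let $\bar f$ be its average with respect to $\nu_{\mathcal M^c}$. Jensen's inequality and Lemma 2 give

$$\theta_j^0\le\mathcal E(\bar f)\le\mathcal E_{\nu_1}(f)\le e^{4dD'}\mathcal E(f).$$

Therefore $\theta_j\ge e^{-4dD'}\theta_j^0$.

**(iii)** Now $z=e^{bg(x)}$, and $A_0,A_1$ can be chosen uniformly for $|b|\le1$. Let

$$m(x)=E\{A(x,\tilde X)-A(\tilde X,x)\}=E\{(z-\tilde z)a(z+\tilde z)\}.$$

For small $|b|$, its derivative in $z$ lies between two positive constants free of $b$. Also $Em=0$. It follows that $m(X)$ has a bounded density, that $\|m\|_\infty=O(|b|)$, and that $\bar m=Em_+=Em_-$ is of exact order $|b|$. For small $|b|$, therefore,

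$$w(x,\tilde x):=m_+(x)m_-(\tilde x)/\bar m\le A_0/2 .$$

Let $f^*=\operatorname{sign}(m)$ and $v=f(X)-f(\tilde X)$. We have $\phi(v)=2-v+(v-2)_+$ and $E(Av)=E(mf)=E(wv)$. Hence

$$\mathcal{PR}(f)-\mathcal{PR}(f^*)=E\{w(2-v)_++(A-w)(v-2)_+\}.$$

So $f^*$ is optimal. Writing $\mathcal E=\mathcal E(f)$, we also obtain

$$E(w|v-2|)\le\mathcal E,\qquad E(v-2)_+\le2\mathcal E/A_0.\tag{14}$$

Put $c_\pm=E(m_\pm f)/\bar m$, and shift $f$ so that $c_-=-1$. Jensen's inequality in the first part of (14) gives

$$E(m_+|f-1|)\le\mathcal E,\qquad\bar m|c_+-1|\le\mathcal E,\qquad E(m_-|c_+-2-f|)\le\mathcal E .$$

Thus $E(|m||f-f^*|)\le3\mathcal E$. Inserting the weights $m_\pm/\|m\|_\infty\le1$ in the second part of (14) and using Jensen's inequality again gives

$$E(f-1)_++E(c_+-2-f)_+=O(\mathcal E).$$

Hence $E(|f|-1)_+=O(\mathcal E)$, with constants that may depend on $b$. For every $t>0$,

$$\|f-f^*\|_1\le3\mathcal E/t+2P(|m|\le t)+O(\mathcal E).$$

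Since $P(|m|\le t)=O(t)$, optimizing over $t$ proves (C5) with $\alpha=1/2$. ∎
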